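# Step-Size Acceleration of Stochastic Subspace Descent: A Logarithmic Threshold for Haar Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic subspace descent moves along the projection of the gradient onto a random $\ell$-dimensional subspace of $\mathbb R^d$. With a constant step-size it needs order $\rho\kappa$ iterations per digit of accuracy, where $\rho=d/\ell$ and $\kappa$ is the condition number. We ask how far step-sizes alone can lower this count on a given quadratic. For Haar-distributed subspaces, the Chebyshev complexity $\kappa^{1/2+o(1)}$ is attainable on every quadratic if and only if $\rho=o(\log\kappa)$. When $\rho$ exceeds a large multiple of $\log\kappa$, the optimal count is $\rho\,\kappa^{1-\Theta(\sqrt{(\log\kappa)/\rho})}$. For coordinate subspaces the Chebyshev exponent is out of reach for every fixed $\rho>1$. In high dimension the lower bounds hold even for step-sizes chosen in hindsight.

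## 1. Introduction

Our setting is the quadratic problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=f_*+\tfrac12(x-x_*)^\top A(x-x_*),\tag{1}$$
where $\gamma I\preceq A\preceq\lambda I$ and $\kappa=\lambda/\gamma$. The method is the stochastic subspace descent (SSD) of Kozak, Becker, Doostan and Tenorio [8], with a step-size that may vary:
$$x_k=x_{k-1}-\alpha_kP_kP_k^\top\nabla f(x_{k-1}).\tag{2}$$
The $P_k$ are independent $d\times\ell$ matrices with $\mathbb E\,P_kP_k^\top=I_d$ and $P_k^\top P_k=\rho I_\ell$, where $\rho=d/\ell$. For $\alpha_k=1/(\rho\lambda)$, the rate $1-1/(\rho\kappa)$ is proved in [8] for every such distribution. The supplement of [8] asks whether Haar or coordinate matrices are preferable, and compares their variances.

When $\ell=d$, the recursion is gradient descent, and Chebyshev step-sizes reduce its complexity from $\kappa$ to $\sqrt\kappa$ [18]. This suggests the following question.

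> How small can the subspace be before well-chosen step-sizes lose this power, and does the answer depend on how the subspace is drawn?

The table gives the answer. It lists iterations per digit, up to constant factors, on the hardest quadratic with the best step-sizes for that quadratic.

| Subspaces | Range | Iterations per digit |
|---|---|---|
| Haar | $\rho=o(\log\kappa)$ | at most $\kappa^{1/2+o(1)}$ |
| Haar | $\rho-1\ge\zeta\log\kappa$, with $\zeta>0$ fixed | at least $\kappa^{1/2+c(\zeta)}$, with $c(\zeta)>0$ |
| Haar | $\rho\ge C\log\kappa$ | $\rho\,\kappa^{1-\Theta(\sqrt{(\log\kappa)/\rho})}$ |
| Coordinate | $\rho>1$ fixed | at least $\kappa^{\beta_\rho-o(1)}$, with $\beta_\rho>1/2$ |

For example, Haar subspaces of dimension $d/100$ reach the exponent $1/2$. Coordinate subspaces of dimension $d/2$ cannot go below $2/3$.

**Coordinate matrices.** A step of size $\alpha$ is mainly dangerous for eigenvalues of order $1/\alpha$ and above. If $A$ is diagonal, coordinate sampling returns all the noise created by an eigenvector to that same eigenvector. Every scale of the spectrum therefore feels the full relative variance $\rho-1$.

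**Haar matrices.** A Haar subspace spreads the same noise almost evenly over all eigenvectors. The spectrum has about $\log\kappa$ octaves, and most of them hold only an $O(1/\log\kappa)$ share of the eigenvalues. This suggests that the effective variance is $\rho/\log\kappa$, provided we avoid long steps at the crowded scales. The difficulty is that noise can pass through many scales and be amplified at each before it returns. Our schedule is built to prevent this.

### 1.1. Related work

**Subspace methods.** The journal paper [9] distinguishes Haar from coordinate matrices through high-probability bounds at a constant step-size. The accelerated random-direction methods of [12, 19] and the accelerated subspace method of Omiya, Poirion and Takeda [13] use momentum. In [13] the type of matrix affects the factor in front of $\sqrt\kappa$ and leaves the exponent unchanged. Momentum gives $O(\rho\sqrt\kappa)$ iterations, which we do not improve. Our subject is what the recursion (2) itself can do.

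**Long steps with exact gradients.** Lebedev and Finogenov [10] and Agarwal, Goel and Zhang [1] order the Chebyshev steps so that additive errors are amplified by at most a power of $\kappa$. These are the closest earlier stability results. They do not cover (2), whose error is as large as the gradient. The idea of nesting long steps among damping steps comes from telescopic integrators [5] and from [7]; see also [14] for spectra with a gap. For general smooth convex functions, Altschuler and Parrilo [2] obtain the silver rate, which is sharp among deterministic predetermined schedules [6].

**Long steps with partial or noisy gradients.** Long steps under bounded gradient variance are analyzed in [3, 4]. Peng and Yin [16] tune the step-sizes of block gradient descent for least squares.

**Tools.** Describing a stochastic method on a quadratic by a Volterra equation follows [15]. We control a time-varying version with a weighted Schur test. The lower bounds use the standard device of averaging a logarithmic potential, and $\beta_\rho$ is the corner exponent familiar from Szegő's polynomial inequality [17].

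### 1.2. Structure of this document and contributions

Section 2.1 constructs the schedule and states the main result, Theorem 1. It also shows that the exponent $1/2$ can be approached without knowing the spectrum. Section 2.2 gives the lower bounds and the resulting thresholds. Section 3 discusses three special cases. The proofs are in the Appendix.

Norms are Euclidean, and $c,C$ denote positive constants that may change from line to line.

## 2. Main results

### 2.1. Accelerated schedules for Haar subspaces

**Assumptions.** Throughout, $1\le\ell<d$ and the $P_k$ are independent.

- **(A0)** $P_k/\sqrt\rho$ consists of the first $\ell$ columns of a Haar-distributed orthogonal matrix.
- **(A0′)** $P_k/\sqrt\rho$ consists of $\ell$ distinct columns of $I_d$, chosen uniformly.
- **(A1)** $f$ has the form (1), with eigenvalues $\lambda_1,\dots,\lambda_d\in[\gamma,\lambda]$, where $\gamma>0$ and $\kappa\ge2$.

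A *word* is a finite sequence of step-sizes. Products and powers of words denote concatenation.

A *template* consists of a real $K\ge2$, integers $m\ge M$ and $n\ge1$, numbers $0<a_1\le\dots\le a_n=a\le1$, and an exponent $\beta\in[1/2,1]$. Put
$$\chi(u)=(n+1)\Big(\frac mu+2\sum_{i\ge2}\Big(\frac Mu\Big)^i\Big),\qquad q_r(y)=\prod_{j\le r}(1-a_jy)^2 .$$
A template must satisfy three conditions.

- **(T1)** $M\ge5\log_2(2K)$ and $M^8\le K$.
- **(T2)** For $0\le y\le K$, every $q_r(y)$ is at most $1$, and $q_n(y)\le(1+\chi(K)y)/(1+y)$.
- **(T3)** $\chi(K^\beta)\le1$.

Given a template and a threshold $\eta>0$, define
$$\Lambda=\lambda\Big(1+\frac{a^2\rho}\eta\Big),\qquad s_i=\frac{\lambda_i}\Lambda,\qquad\theta=\frac1{\log_2K},\qquad\varphi(y)=\min\{y,y^{-\theta}\}.$$
The *load* at scale $S>0$ is
$$\mu(S)=\frac{2a^2}\ell\sum_{i=1}^d\varphi(Ss_i).$$
It is a weighted count of the $s_i$ near $1/S$. For $j\ge1$, the octave $(2^{j-1},2^j]$ and all scales in it are *heavy* if $\mu(2^j)>\eta$, and *light* otherwise. Scales $S\le1$ are *base* scales.

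**Algorithm 1 (Multiscale SSD).** Define words $B(S)$ recursively.

1. If $S$ is a base scale, $B(S)$ consists of $\lceil a^{-2}\rceil$ equal steps with sum $S$.
2. If $S$ is heavy, $B(S)=B(S/2)^2$.
3. If $S$ is light, let $I=2\lceil\log_KS\rceil$, $m_1=m$, and $m_i=M^i$ for $i\ge2$. Form the *stages* $G_i=B(S/K^i)^{m_i}$ and the *bridge*
$$E=G_I\cdots G_2\,G_1\,G_2\cdots G_I .$$
Then insert $n$ *long steps* between bridges:
$$B(S)=E,\ a_1S,\ E,\ a_2S,\ \dots,\ a_nS,\ E .$$

Set $S_*=\Lambda/\gamma$. Run (2) with $\alpha_k=t_k/\Lambda$, where $t_k$ cycles through $B(S_*)$. Let $N$ be the number of steps in one cycle.

**Theorem 1 (Acceleration with Haar subspaces).** *Assume (A0) and (A1). In each of the following cases there is a choice of template and threshold for which Algorithm 1 has the stated cycle length and satisfies*
$$\mathbb E\|x_{JN}-x_*\|^2\le C\rho\,(2/3)^J\|x_0-x_*\|^2\qquad\text{for all }x_0\text{ and }J\ge1.\tag{3}$$

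*(i) For any $\delta\in(0,1/2)$, with $C$ depending only on $\delta$,*
$$N\le C\,\kappa^{1/2+\delta}e^{C\rho}.$$

*(ii) With absolute constants $c$ and $C$,*
$$N\le C\rho\,\kappa^{1-c\min\{1,\sqrt{(\log\kappa)/\rho}\}}.$$

No gap in the spectrum is assumed. The schedule depends on $A$ only through $\lambda$, $\gamma$ and the list of heavy octaves. In case (i) there are few enough possible lists to try them all.

**Corollary 2 (Unknown spectrum).** *Assume (A0) and (A1), and let $\delta,\varepsilon\in(0,1/2)$. There is a finite family of words, depending only on $\lambda,\gamma,\rho,\delta,\varepsilon$, of total length at most*
$$C\kappa^{1/2+\delta}e^{C\rho}\log(1/\varepsilon),\qquad C=C(\delta),$$
*with the following property. Run (2) from $x_0$ with each word, and let $\hat x$ be the final point with the smallest function value. Then $\mathbb Ef(\hat x)-f_*\le\varepsilon\,(f(x_0)-f_*)$.*

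### 2.2. Limits on acceleration

In the next theorem the problem is fixed first. The step-sizes may then depend on it in any way, and they may be negative.

**Theorem 3 (Lower bounds).** *Let $\kappa\ge2$ and $\rho>1$, and consider any of the following cases.*

*(i) (A0) holds, $\rho\ge C\log\kappa$, and $T=c\rho\,\kappa^{1-C\sqrt{(\log\kappa)/\rho}}$, for suitable absolute constants.*

*(ii) (A0) holds, $\rho-1\ge\zeta\log\kappa$ with $\zeta>0$, and $T=c\,\kappa^{1/2+c}$, for a suitable $c=c(\zeta)$.*

*(iii) (A0′) holds and $T=c\,\kappa^\beta$, for a suitable $c=c(\rho,\beta)$, where*
$$0<\beta<\beta_\rho:=\frac{\pi}{\pi+2\arcsin\rho^{-1/2}} .$$

*Then, for all sufficiently large $d$ with $d/\ell=\rho$, there are $f$ satisfying (A1) and $x_0\ne x_*$ such that every deterministic sequence of real step-sizes gives*
$$\mathbb E\|x_k-x_*\|^2\ge e^{-k/T}\|x_0-x_*\|^2\qquad\text{for all }k.\tag{4}$$
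*Moreover, fix $k$ and let $d\to\infty$. With probability tending to one, $\|x_k-x_*\|^2\ge\frac12e^{-k/T}\|x_0-x_*\|^2$ holds simultaneously for all $(\alpha_1,\dots,\alpha_k)\in\mathbb R^k$.*

The last assertion covers every line search, and even rules that see the future subspaces.

To combine the two theorems, call $T$ *attainable* for $(\rho,\kappa)$ if every problem with these parameters, in any dimension, admits deterministic step-sizes with
$$\liminf_{k\to\infty} k^{-1}\log\mathbb E\|x_k-x_*\|^2\le-1/T .$$
Let $T_{\rm Haar}$ and $T_{\rm coord}$ be the infima of the attainable values under (A0) and (A0′).

**Corollary 4 (Thresholds).** *Let $\kappa\to\infty$, with $\rho$ allowed to depend on $\kappa$.*

*(i) $T_{\rm Haar}\le\kappa^{1/2+o(1)}$ if and only if $\rho=o(\log\kappa)$.*

*(ii) $T_{\rm Haar}=o(\rho\kappa)$ if and only if $\rho=o(\log^3\kappa)$.*

*(iii) For fixed $\rho>1$, $T_{\rm coord}/T_{\rm Haar}\ge\kappa^{\beta_\rho-1/2-o(1)}$.*

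Part (ii) says that, for Haar subspaces, the rate of [8] is optimal up to a constant factor exactly when $d/\ell$ is at least of order $\log^3\kappa$.

## 3. Examples

The constants in our proofs are too large for a meaningful numerical test, so the examples are analytic.

### 3.1. Low intrinsic dimension

Suppose that $A\succeq0$ has rank $r$ and nonzero eigenvalues in $[\gamma,\lambda]$. Noise in the kernel never returns to the gradient. The proof of Theorem 1 uses $\rho$ only as an upper bound for $1$ and for the number of eigenvalues divided by $\ell$. Theorem 1 and Corollary 2 therefore hold with $\rho$ replaced by $\max\{1,r/\ell\}$, and with distance measured to the set of minimizers. The ambient dimension drops out.

### 3.2. Geometrically decaying spectra

Suppose that every interval $[u,2u]$ contains at most $c\,\ell$ eigenvalues, for a sufficiently small $c=c(\delta)$. Summing $\varphi$ over octaves shows that no scale is heavy in Theorem 1(i). A single schedule then serves all such matrices with the same $\lambda,\gamma,\rho$.

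### 3.3. A single eigenvalue

If $A=sI$, step $k$ multiplies the mean-square error by $(1-\alpha_ks)^2+(\rho-1)\alpha_k^2s^2$ under both (A0) and (A0′). This is the factor used to prove Theorem 3(iii). Hence, for any schedule fixed in advance and any $k$, that lower bound holds for Haar subspaces at some $s\in[\gamma,\lambda]$. Some dependence on $f$, as in Algorithm 1 or Corollary 2, is necessary.

## 4. Conclusions

With step-sizes adapted to the problem, SSD with Haar subspaces is governed by the ratio $d/(\ell\log\kappa)$. Chebyshev acceleration survives exactly when this ratio tends to zero. For any fixed fraction $\ell/d<1$, Haar subspaces beat coordinate subspaces by a power of the condition number.

We have not determined the exact exponent when the ratio tends to a positive constant. We also do not know whether the advantage extends beyond quadratics, or whether a schedule with practical constants achieves it.

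## Appendix A. Proofs of main results

Translate so that $x_*=0$, and write $Q_k=P_kP_k^\top$. The first lemma is a standard moment calculation.

**Lemma 5.** *Under (A0), every $g\in\mathbb R^d$ satisfies*
$$\frac{\rho-1}{2d}\|g\|^2I\preceq\operatorname{Cov}(Q_kg)\preceq\frac2\ell\|g\|^2I .$$

*Proof.* Let $\|g\|=1$. By rotation invariance the covariance is $v_1gg^\top+v_2(I-gg^\top)$. Since $g^\top Q_kg/\rho$ has the $\mathrm{Beta}(\ell/2,(d-\ell)/2)$ distribution, $v_1=2(\rho-1)/(d+2)$. The trace is $\rho-1$, so $v_2=(\rho-1)d/((d+2)(d-1))$. Both numbers lie in the stated range. ∎

### Proof of Theorem 1: estimates for a general template

Fix a template. In this subsection $C$ depends only on an upper bound for $K$. In particular it does not depend on $a$ or $\eta$. By (T3), $(n+1)m\le K$. By the definitions of $\Lambda$ and of a light octave,
$$\mu(S)\le2\eta\qquad\text{for every base or light }S.\tag{5}$$

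For a word $W$ and $s\in(0,1]$, let
$$p_W(s)=\prod_{t\in W}(1-ts)^2 .$$
When discussing $B(S)$ we write $y=Ss$. For light $S$, put $D_i=(1+yK^{-i})^{-m_i}$ for $1\le i\le I$. Add an empty stage $G_{I+1}$ at both ends of each bridge, and put $D_{I+1}=1$.

We need two elementary bounds. First,
$$D_1\le(1+y)^{-5}\quad\text{and}\quad(1-a_ry)^2\le y^2\qquad\text{if }y>K.\tag{6}$$
Indeed, (T1) gives $(1+y/K)^{M/5}\ge2^{M/5-1}(1+y/K)\ge1+y$. Second,
$$y^2D_{i+1}\le Cy^{-\theta}(2K^2/M^2)^i\qquad(1\le i\le I).\tag{7}$$
To see this, let $z=y(M/K)^i$. If $i<I$, Bernoulli's inequality gives $D_{i+1}\le(1+zM/(3K))^{-3}$. If $i=I$, then $z\le1$ because $y\le K^{I/2}$. In both cases $D_{i+1}\le C(1+z)^{-3}\le Cz^{-2-\theta}$. Now (7) follows from $K^\theta=2$.

**Lemma 6 (Damping).** *For all $S>0$ and $s\in(0,1]$, we have $p_{B(S)}(s)\le1/(1+y)$. Every suffix $W$ of $B(S)$ satisfies $p_W(s)\le K^{2n}$.*

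*Proof.* We use induction along the recursion. A base word has $p\le e^{-2y}\le1/(1+2y)$. A heavy word has $p\le(1+y/2)^{-2}\le1/(1+y)$.

For a light word, induction gives $p_{G_i}\le D_i$. The stage $G_I$ consists of base words, and $2(M/K)^I\ge\sum_{i\ge I}(M/K)^i$. Hence
$$p_E^{\,n+1}\le\frac1{1+\chi(K)y}.$$
For $y\le K$ the first claim now follows from (T2). For $y>K$ it follows from (6), since $p_E\le D_1$.

A suffix of $B(S)$ consists of a possibly empty suffix of one constituent, followed by complete constituents. The complete constituents contribute a factor at most $1$, unless $S$ is light and $1<y\le K$. For $y>K$ this uses (6) and the fact that each long step is followed by a whole bridge. In the exceptional case the factor is at most $K^{2n}$. Nested light scales differ by a factor of at least $K$, so the exceptional case occurs at most once as we descend. ∎

**Lemma 7 (Length).** *If any $b$ octaves are declared heavy, then*
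$$N\le Ca^{-2}S_*^\beta\,2^{(1-\beta)b}.$$

*Proof.* Let $b(S)$ count the heavy octaves at or below the one containing $S$, with $b(S)=0$ for $S\le1$. Put $\Psi(S)=S^\beta2^{(1-\beta)b(S)}$. The sum of $\Psi$ over the words called directly by $B(S)$ is at most $\Psi(S)$. This is an equality for heavy $S$ and follows from (T3) for light $S$.

Scales at least halve at each call, so the words whose scales lie in a given octave $(2^{j-1},2^j]$ are disjoint. There are therefore at most $\Psi(S_*)2^{-(j-1)\beta}$ of them. By (T1), each has at most $C2^{j/4}$ immediate constituents, since $M^I\le K^{I/8}\le(K2^j)^{1/4}$. Summing over $j\ge1$ and using $\beta\ge1/2$ shows that there are at most $C\Psi(S_*)$ long steps and base words. Each has length at most $2a^{-2}$. ∎

For every $s$ we have $\sum_j\varphi(2^js)\le C$, so $\sum_j\mu(2^j)\le Ca^2\rho$. The actual number of heavy octaves thus satisfies
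$$b\le Ca^2\rho/\eta.\tag{8}$$

**A weighted tree.** Fix $J$. Expand all heavy words, so that each stage becomes a run of identical light or base words. The whole word $B(S_*)^J$ also becomes such a run.

Form an ordered tree with root $B(S_*)^J$.

- The children of the root are the words in its run.
- The children of a light word are its long steps and the words in its stages.
- The children of a base word are its steps.

The leaves are the steps $t_1,\dots,t_{JN}$. Within a bridge, call the stages before $G_1$ *rising* and those after it *falling*. Put $h_i=2(K^2/(2M))^{i-1}$. Give each non-root node $u$ the weight
$$h(u)=\begin{cases}2(3/2)^j&\text{if }u\text{ is a child of the root in cycle }j,\\ h_i&\text{if }u\text{ is a word in a falling stage }G_i\text{ of its parent},\\ 2&\text{otherwise.}\end{cases}$$

For a leaf $k$ below a node $v$, let $H^v_k$ be the product of the weights on the path from $v$ to $k$, excluding $v$. Write $H_k$ when $v$ is the root. Define
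$$\omega_v(s)=\sum_{k\in v}H^v_k\,(t_ks)^2\prod_{j\in v,\ j<k}(1-t_js)^2 .$$
For a leaf, $\omega_k=(t_ks)^2$. Otherwise $\omega_v=\sum_uh(u)\,p_{<u}\,\omega_u$, where $u$ runs over the children of $v$, and $p_{<u}$ is the factor of the part of $v$ before $u$.

**Lemma 8 (Weighted sums).** *Every light or base word $v=B(S)$ satisfies*
$$\omega_v\le4na^2y^2\qquad\text{and}\qquad\omega_v\le Ca^2y^{-\theta}.\tag{9}$$
*For light $v$, the following also hold.*

*(a) The children $u$ of $v$ satisfy $\sum_uh(u)\omega_u\le4na^2y^2$.*

*(b) Let $y>K$, and let $G_i$ be a rising or middle stage, with $1\le i\le I+1$. For a child $u$ after this stage, let $p_u^\circ$ be the factor of all steps from the start of the stage up to, but excluding, $u$. Then*
$$\sum_uh(u)\,p^\circ_u\,\omega_u\le Ca^2y^{-\theta}.$$

*Proof.* A base word has $y\le1$ and $\omega_v\le2a^2y^2$, which gives (9).

Let $v$ be light, and assume the first bound in (9) for the words among its children. The squared scales of the words in a stage $G_i$ sum to at most $m_iS^2K^{-2i}$. Also $\sum_ih_im_iK^{-2i}\le4m/K^2$. Hence
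$$\sum_uh(u)\omega_u\le2na^2y^2+4na^2y^2\,\frac{8(n+1)m}{K^2}\le4na^2y^2,$$
which is (a).

Next, $p_{<u}\le1$ for every child $u$. For $y\le K$ this follows from (T2) and Lemma 6. For $y>K$ it follows from (6), because each long step is preceded by a whole bridge. So the first bound in (9) holds for $v$, with the same constant. This closes the induction.

For (b), consider a rising or middle stage $G_j$ of the same bridge, with $j<i$. Its words have $p^\circ_u\le D_{j+1}$ and weight $2$. By (7), they contribute at most
$$8na^2y^2m_jK^{-2j}D_{j+1}\le Ca^2y^{-\theta}(2/M)^j,$$
which is summable in $j$.

Every child after the middle stage has $p^\circ_u\le D_1y^2$. Indeed, the first long step encountered costs at most $y^2$, and each later one is preceded by a whole bridge. By (a) and (6), these children contribute at most $Ca^2/y$. This proves (b).

For $y>K$, the second bound in (9) is (b) applied to the first bridge with $i=I+1$. For $y\le K$ it follows from the first bound. ∎

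For siblings $u<u'$, let $p_{(u,u')}$ be the factor of the steps strictly between them. Put
$$\Omega_u=\sum_{u'>u}\frac{h(u')}{h(u)}\,p_{(u,u')}\,\omega_{u'} .$$

**Lemma 9 (Feedback between siblings).** *Every non-root node $u$ satisfies*
$$\frac2\ell\sum_i\Omega_u(s_i)\le C\eta .$$
*Moreover, $\omega_{\rm root}(s_i)\le C$ for every $i$.*

*Proof.* By (5), it suffices to bound $\Omega_u(s)$, at the points $s=s_i$, by at most three terms $Ca^2\varphi(S's)$. Here each $S'$ must be a light or base scale independent of $s$. For a light or base word $v=B(S')$, Lemma 6 and (9) give
$$\sum_{j\ge0}p_v^{\,j}\,\omega_v\le\frac{1+S's}{S's}\,\omega_v\le Ca^2\varphi(S's).\tag{10}$$

*The parent of $u$ is a base word.* Then $\Omega_u\le a^2y^2\le a^2\varphi(y)$.

*The parent of $u$ is the root.* Suppose a cycle consists of $L$ copies of $v$. Since $S_*s_i\ge1$, Lemma 6 gives $p_v^L\le1/2$. If $j$ copies lie between $u$ and $u'$, then
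$$\frac{h(u')}{h(u)}\,p_v^{\,j}\le(3/2)^{1+j/L}p_v^{\,j}\le\tfrac32\,p_v^{\,j/3}.$$
Since $1-p_v^{1/3}\ge(1-p_v)/3$, the required bound follows from (10). The same sum bounds $\omega_{\rm root}$ up to a factor $2$, and $a^2\varphi\le1$.

*The parent of $u$ is a light word $B(S)$.* If $y\le K$, Lemma 8(a) gives
$$\Omega_u\le K^{2n}\cdot4na^2y^2\le Ca^2\varphi(y).$$
Let $y>K$. If $u$ is a long step, apply Lemma 8(b) to the next bridge with $i=I+1$.

Otherwise $u$ lies in a stage. In that stage and in the next stage of the same bridge, the weight ratios are at most $K^2$. So (10) bounds the contribution of each of these two stages. It remains to bound the later terms by $Ca^2y^{-\theta}$.

If $u$ is in a rising stage, this is Lemma 8(b) applied to the next stage. Suppose instead that $u$ is in a middle or falling stage $G_i$. Then $h(u)=h_i$, and every later term contains the factor of the whole stage $G_{i+1}$.

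- By Lemma 8(a), the later terms in this bridge, together with the next long step if there is one, sum to at most $4na^2y^2D_{i+1}/h_i$.
- By (6) and Lemma 8(b), the terms after that long step sum to at most $Ca^2y^2D_{i+1}/h_i$.

Finally, (7) gives $y^2D_{i+1}/h_i\le Cy^{-\theta}(4/M)^i\le Cy^{-\theta}$. ∎

**The mean-square estimate.** Let $\bar A=A/\Lambda$ and work in its eigenbasis. Then
$$x_k=(I-t_k\bar A)x_{k-1}-t_k(Q_k-I)\bar Ax_{k-1}.$$
The last terms are martingale differences. Put $V_k=t_k^2\,\mathbb E\|\bar Ax_{k-1}\|^2$, and let $p_{(j,k]}$ and $p_{(j,k)}$ be the factors of the indicated ranges of steps. Lemma 5 gives
$$\mathbb E\,x_{k,i}^2\le p_{(0,k]}(s_i)\,x_{0,i}^2+\frac2\ell\sum_{j\le k}p_{(j,k]}(s_i)\,V_j.\tag{11}$$
Consequently $V_k\le F_k+\sum_{j<k}\mathcal K_{jk}V_j$, where
$$F_k=\sum_i(t_ks_i)^2p_{(0,k)}(s_i)\,x_{0,i}^2,\qquad\mathcal K_{jk}=\frac2\ell\sum_i(t_ks_i)^2p_{(j,k)}(s_i).$$

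Fix $j$, and group the leaves $k>j$ by their lowest common ancestor with $j$. This yields the identity
$$\sum_{k>j}\frac{H_k}{H_j}(t_ks)^2p_{(j,k)}(s)=\sum_{u\ni j}\frac{p_{(j,\,\text{end of }u]}(s)}{H^u_j}\,\Omega_u(s),$$
where $u$ runs over the leaf $j$ and its non-root ancestors. The numerators are at most $K^{2n}$ by Lemma 6. All weights are at least $2$, so $\sum_u1/H^u_j\le2$. Lemma 9 now gives
$$\sum_{k>j}\mathcal K_{jk}H_k\le C\eta H_j .$$

Choose $\eta=1/(2C)$, which depends only on the upper bound for $K$. Multiply the inequality for $V_k$ by $H_k$ and sum over the finitely many $k$. After absorbing half of the left side,
$$\sum_kH_kV_k\le2\sum_kH_kF_k=2\sum_i\omega_{\rm root}(s_i)\,x_{0,i}^2\le C\|x_0\|^2 .$$
If step $j$ lies in cycle $J'$, Lemma 6 gives
$$p_{(j,JN]}(s_i)\le K^{2n}2^{J'-J}\le K^{2n}(2/3)^JH_j .$$
Also $p_{(0,JN]}(s_i)\le2^{-J}$. Summing (11) over $i$ at $k=JN$ proves (3).

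Finally, $S_*=\kappa(1+a^2\rho/\eta)$. Lemma 7 and (8) therefore give
$$N\le C(a^{-2}+\rho)\,\kappa^\beta\exp\big(C(1-\beta)a^2\rho\big).\tag{12}$$

### Proof of Theorem 1 part (i)

Take
$$\beta=\tfrac12+\delta,\qquad m=M=\lceil5\log_2(2K)\rceil,\qquad n=\lceil\sqrt K\log K\rceil .$$
Let the $1/a_r$ be the zeros of the degree-$n$ Chebyshev polynomial for $[1,K]$. For $K=K(\delta)$ large, (T1) holds. So does (T3), since $\chi(K^\beta)=O(K^{-\delta}\log^2K)$.

On $[1,K]$, the classical Chebyshev bound gives
$$\Big|\prod_r(1-a_ry)\Big|\le2\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^n\le\frac2{K^2}.$$
On $[0,1]$ the product is positive and convex, hence at most $1-y/2$. Thus $q_n(y)\le1/(1+y)$ on $[0,K]$.

If $a_ry\le2$, every factor of $q_r$ is at most $1$. If $a_ry>2$, every later factor exceeds $1$, so $q_r\le q_n\le1$. This verifies (T2). Since $1/K\le a\le1$, the claim follows from (12). ∎

### Proof of Theorem 1 part (ii)

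Take $n=1$. Let $m$ be a large absolute constant and $M=\lceil5\log_2(6m)\rceil$, so that $M^8\le2m$, $\chi(2m)>1$ and $\chi(3m)<3/4$.

For $0<a\le1/(3m)$, define $2m<K_0<K<3m$ by
$$\chi(K_0)=1,\qquad\chi(K)=1-a,$$
and put $\beta=\log K_0/\log K$. Then (T1) and (T3) hold. Since $\chi'$ is bounded on $[2m,3m]$, we have $K-K_0\ge ca$. Hence $1/2\le\beta\le1-ca$.

For $y\le K$ we have $ay\le1$, so
$$(1-ay)^2\le\frac1{1+ay}\le\frac{1+(1-a)y}{1+y}.$$
This is (T2).

Because $K\le3m$, the constants in (12) are absolute. Choose $a=c_0\min\{1,\sqrt{(\log\kappa)/\rho}\}$, with $c_0\le1/(3m)$ so small that $Ca^2\rho\le\frac12\log\kappa$. Then $a^{-2}\le C\rho$, and (12) gives
$$N\le C\rho\,\kappa^{(1+\beta)/2}\le C\rho\,\kappa^{1-ca}.\qquad∎$$

### Proof of Corollary 2

Use Theorem 1(i) with $\delta'=\delta/4$. Only $L=\lceil\log_2S_*\rceil$ octaves matter, and by (8) at most $b=\lfloor C\rho\rfloor$ of them are heavy. The number of candidate lists is at most
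$$\sum_{i\le b}\binom Li\le(\delta')^{-b}(1+\delta')^L\le C\kappa^{2\delta'}e^{C\rho}.$$
Lemma 7 bounds the cycle length for every candidate. Run each for $J=\lceil\log_{3/2}(C\rho\kappa/\varepsilon)\rceil$ cycles. The total length is then as stated.

For the correct list, (3) and the inequalities $\frac\gamma2\|x\|^2\le f(x)-f_*\le\frac\lambda2\|x\|^2$ give the required expected error. The value $f(\hat x)$ is no larger than the final value of that run. ∎

### Proof of Theorem 3: a common reduction

Scale so that $\lambda=1$. Divide the coordinates into groups, and let $A$ equal $s_gI$ on group $g$, which has $d_g$ coordinates. Let $e_{k,g}$ be the mean-square norm of $x_k$ on that group, and put
$$w_\nu(u)=(1-u)^2+\nu u^2 .$$
Separating the conditional mean from the noise gives
$$e_{k,g}\ge w_{\nu_g}(\alpha_ks_g)\,e_{k-1,g}.\tag{13}$$
Under (A0), Lemma 5 shows that any $\nu_g\le(\rho-1)d_g/(2d)$ is valid. Under (A0′), equality holds with $\nu_g=\rho-1$.

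Suppose that weights $z_g>0$, with sum $Z$, satisfy
$$\sum_gz_g\log w_{\nu_g}(ts_g)\ge-\Delta\qquad\text{for all }t>0,\tag{14}$$
where $\Delta>0$. The same inequality is automatic for $t\le0$. Choose $x_0$ constant on each group, with $e_{0,g}=z_g/Z$. Then (13) and Jensen's inequality give (4) with $T=Z/\Delta$. It remains to construct the weights.

### Proof of Theorem 3 part (i)

Let $L=\lfloor\log_2\kappa\rfloor$. For $0\le g\le L$ take $s_g=2^{-g}$ and $d_g\ge d/(4(L+1))$. Add one extra group with eigenvalue $1$ and at least $d/2$ coordinates. We may use $\nu=(\rho-1)/(8(L+1))$ for the ordinary groups and $\nu_*=(\rho-1)/4$ for the extra group.

The hypothesis on $\rho$ ensures that $q:=12/\sqrt\nu\le1/2$. Give the extra group weight $1$, and set
$$z_g=q\,(2-2q)^g\quad(g<L),\qquad z_L=(2-2q)^L .$$
Then $\sum_{g=j}^Lz_gs_g=(1-q)^j$. With $u_0=2/\sqrt\nu\le1/12$, we have
$$\log w_\nu(u)\ge1\quad(u\ge u_0),\qquad\log w_\nu(u)\ge-3u\quad(0\le u\le u_0).$$

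Suppose $t\ge u_0$. The extra term in (14) is then positive. Let $j\le L$ be the largest index with $ts_j\ge u_0$. If $j=L$, all terms are positive. Otherwise $t<2^{j+1}u_0$, and the sum is at least
$$z_j-3t(1-q)^{j+1}\ge(2-2q)^j(q-6u_0)=0 .$$

Suppose $t<u_0$. The sum is then at least $-6t+\log(1+\nu_*t^2)$. If $\nu_*t^2\ge1$, this is positive. If not, it is at least $-6t+\nu_*t^2/2\ge-18/\nu_*$.

Thus (14) holds with $\Delta=18/\nu_*$. Since $1-q\ge4^{-q}$, we have $Z\ge z_L\ge\frac12\kappa^{1-2q}$. The bound $q\le C\sqrt{(\log\kappa)/\rho}$ completes the proof of (4). ∎

### Proof of Theorem 3 parts (ii) and (iii)

For $\nu>0$ and $0<\beta<1$, put $\psi(v)=e^{-\beta v}\log w_\nu(e^v)$. We can write
$$w_\nu(u)=\big|1+e^{i\phi}\sqrt{1+\nu}\,u\big|^2,\qquad\phi=\pi-\arctan\sqrt\nu .$$
The standard Mellin integral
$$\int_0^\infty u^{-\beta-1}\log(1+\xi u)\,du=\frac{\pi\xi^\beta}{\beta\sin\pi\beta},\qquad|\arg\xi|<\pi,$$
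therefore gives
$$\int_{\mathbb R}\psi=\frac{2\pi(1+\nu)^{\beta/2}\cos\beta\phi}{\beta\sin\pi\beta}.\tag{15}$$

Suppose that a mesh size $0<\tau\le\log2$ satisfies
$$\tau\int_{\mathbb R}|\psi'|<\int_{\mathbb R}\psi.\tag{16}$$
Every Riemann sum of $\psi$ with mesh $\tau$ is then positive. With $s_g=e^{-g\tau}$, this says that
$$\sum_{g\in\mathbb Z}s_g^{-\beta}\log w_\nu(ts_g)>0\qquad\text{for all }t>0.$$

Let $L=\lfloor(\log\kappa)/\tau\rfloor$. The function $\log w_\nu$ is negative on $(0,2/(1+\nu))$ and nonnegative afterwards. So either all terms with $g\le L$ are nonnegative, or all terms with $g>L$ are negative. In both cases the sum over $g\le L$ is nonnegative.

Since $w_\nu(u)$ is comparable to $(1+|u|)^2$, we have $w_\nu(ts_g)\le C_\nu s_g^2\,w_\nu(t)$ for $g\le0$, with $C_\nu\ge1$. Hence (14) holds for the groups $0\le g\le L$, with
$$z_0=\sum_{g\le0}s_g^{-\beta},\qquad z_g=s_g^{-\beta}\quad(g\ge1),\qquad\Delta=\sum_{g\le0}s_g^{-\beta}\log(C_\nu s_g^2).$$
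Here $\Delta$ is finite and independent of $\kappa$, and $Z\ge\kappa^\beta/2$. Take all groups of size at least $d/(2(L+1))$. It remains to arrange (16).

For part (iii), take $\nu=\rho-1$. Then $\pi/(2\phi)=\beta_\rho$, so (15) is positive for $\beta<\beta_\rho$. Any sufficiently small $\tau$ satisfies (16).

For part (ii), $L+1\le2(\log\kappa)/\tau$, so we may take $\nu=\zeta\tau/8$. Consider first $\beta=1/2$ and $\nu\le1$. By (15), $\int\psi\ge c\sqrt\nu$. We also have $\int|\psi'|\le C\log(2/\nu)$. Indeed, the contribution of $|v|\ge1$ is bounded uniformly in $\nu$. On $[-1,1]$, the function $\log w_\nu(e^v)$ has at most two monotone pieces and takes values in $[\log(\nu/2),C]$.

So (16) holds at $\beta=1/2$ for a small $\tau=\tau(\zeta)$. Both sides are continuous in $\beta$, so it also holds for some $\beta=\beta(\zeta)>1/2$. ∎

### Proof of Theorem 3: step-sizes chosen in hindsight

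Fix $k$ and expand
$$x_k=\sum_{U\subseteq\{1,\dots,k\}}\Big(\prod_{j\in U}(-\alpha_j)\Big)Y_U,$$
where $Y_U$ is the time-ordered product of the $Q_jA$, $j\in U$, applied to $x_0$. We claim that each $\langle Y_U,Y_{U'}\rangle$ has variance $O(1/d)$, with $k,\rho,\kappa$ fixed.

Under (A0), write $Q_j=\rho\,O_j\Pi O_j^\top$, with $\Pi$ a fixed projection and $O_j$ Haar-distributed on $SO(d)$. The inner product is Lipschitz in $(O_1,\dots,O_k)$ for the Frobenius metric, with a constant independent of $d$. A $1$-Lipschitz function of independent Haar matrices in $SO(d)$ deviates from its mean by more than $r$ with probability at most $2e^{-c(d-2)r^2}$ [11, Theorem 5.17]. This proves the claim in the Haar case.

Under (A0′), the inner product is $\sum_ic_ix_{0,i}^2X_i$. Here the $c_i\ge0$ are bounded, and $X_i$ indicates that coordinate $i$ is selected at every step in $U\cup U'$. The $X_i$ have nonpositive pairwise covariances, and $x_{0,i}^2=O(1/d)$. The claim follows again.

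By Chebyshev's inequality,
$$\sup_{\alpha\in\mathbb R^k}\frac{\big|\,\|x_k\|^2-\mathbb E\|x_k\|^2\big|}{\prod_j(1+|\alpha_j|)^2}\longrightarrow0\quad\text{in probability,}$$
where the expectation is taken at fixed $\alpha$. On the other hand, (13) for the group $g=0$ gives $\mathbb E\|x_k\|^2\ge c\prod_j(1+|\alpha_j|)^2$, with $c$ independent of $d$ and $\alpha$. Hence, with probability tending to one, $\|x_k\|^2\ge\frac12\mathbb E\|x_k\|^2$ for all $\alpha$. Now apply (4). ∎

### Proof of Corollary 4

By (3), $T_{\rm Haar}\le N/\log(3/2)$. Theorem 1(i) and (ii) therefore give the two sufficiency statements.

If $\rho\ne o(\log\kappa)$, Theorem 3(ii) applies along a subsequence. If $\rho\ne o(\log^3\kappa)$, Theorem 3(i) gives $T_{\rm Haar}\ge c\rho\kappa$ along a subsequence. Part (iii) combines Theorems 1(i) and 3(iii). ∎
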